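# A sharp frequency limit for detecting and comparing isotropic Gaussian patterns on square and hexagonal spot arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

The SONIC framework detects spatial patterns with quadratic forms and compares tissues through radial power spectra, stopping at the Nyquist frequency [1]. Here we determine how much further any method can go. We consider isotropic Gaussian patterns with a known band limit $W$ and a mildly bounded spectrum. They are observed with noise of unknown variance at $N$ spots, in large circular sections of a unit-density square or hexagonal array. As $W\to\infty$, detection and comparison both pass from impossible to possible at

$$\log N=(1+o(1))\,\frac{\pi^2}{E}\,W^2\sqrt{2\log W}.$$

The constant $E$ measures how many distinct distances the array contains. It is the Landau–Ramanujan constant $0.7642\ldots$ for the square array and $0.5533\ldots$ for the hexagonal array. The Nyquist frequency can therefore be exceeded by an unbounded factor, but only one of order $(\log N)^{1/2}(\log\log N)^{-1/4}$. On one section, a single $Q$-test attains the detection threshold. The matching lower bound comes from band-limited patterns that imitate white noise. Arbitrarily small designed displacements of the spots raise the frequency limit to order $\log N$, which is optimal for any layout with a fixed minimum spacing.

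## 1 Main

Suppose that a gene is expressed in patches smaller than the gap between neighboring spots. No single section reveals those patches. An investigator may still hope that, with enough tissue, one could tell that they exist and whether their size differs between patients and controls. How much tissue would that take?

Su et al. [1] provide a common language for both questions. They write spatial variability tests as quadratic forms $Q=\mathbf z^{\mathsf T}\mathbf K\mathbf z$ in standardized expression, and compare unaligned sections through binned power spectra. Their consistency theorem lets locations fill a fixed domain, and their comparisons discard frequencies above the smallest Nyquist frequency. On a manufactured array, however, additional tissue supplies more spots at the same spacing.

Sampling theory does not settle this case. It describes when a field can be reconstructed, and for that task it favors the hexagonal lattice [2,3]. Irregular sampling can remove aliasing from spectral estimates [4,5], but spot arrays are regular.

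The closest earlier results concern the Steinhaus tiling problem. No compactly supported density tiles the plane with every rotation of the square lattice [6–8]. In statistical terms, a band-limited isotropic pattern is never *exactly* white noise on that lattice. This gives no sample size, because it does not say how close to white noise the pattern can come.

Here we find that distance, with its leading constant in the exponent, and derive the sample size from it. We use the idea of a node density constrained by a discrete set, due to Rakhmanov [9]. The same phenomenon underlies the instability of approximation from equispaced samples [10]. Our lower bound has the additional requirement that the extremal function be a valid covariance in the plane.

### 1.1 Distinct distances set the frequency limit

For an isotropic pattern, each distance between spots supplies one value of a single covariance curve. Long distances are closely spaced, so they sample this curve finely. Short distances are scarce. The curve near the origin must therefore be inferred from long distances, which amplifies noise.

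For the band-limited Gaussian model in Methods, the optimal amplification is $e^{(1/2+o(1))M}$, where

$$M=\frac{\pi^2}{E}\,W^2\sqrt{2\log W}. \tag{1}$$

Consequently, $e^{(1+o(1))M}$ spots are necessary and sufficient for both detection and comparison (Theorem 1). Solving for the frequency gives

$$W\sim\frac{\sqrt E}{\pi}\,\frac{(\log N)^{1/2}}{(\log\log N)^{1/4}}. \tag{2}$$

The tests that attain this limit use only weighted sums of squared differences between spots.

### 1.2 Band-limited patterns can imitate white noise

We construct an isotropic pattern with unit variance and band limit $W$ whose covariance matrix is within $e^{-(1/2-o(1))M}$ of the identity on every subset of the array (Theorem 2). Below the threshold, no test can distinguish it from independent noise.

A variant gives two patterns with equal total power and almost disjoint frequency profiles that no test can tell apart. The lower bound thus applies to comparisons of normalized profiles, such as DF-norm [1], and to methods that use phase or learn their kernels.

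### 1.3 Array geometry changes the limit

The hexagonal lattice has asymptotically the fewest distances among planar lattices of equal density [11]. It is therefore the *worst* of the lattices covered by Theorem 1, reversing its ranking for reconstruction. To reach the frequency limit of $N$ spots on a square array, it needs $N^{1.381\ldots+o(1)}$ spots.

Regularity itself has a larger cost. Moving spots by an arbitrarily small fixed amount, in a way chosen for $W$, reduces the required $\log N$ to order $W$. No layout with a fixed minimum spacing achieves a smaller order (Theorem 3).

### 1.4 Discussion

For isotropic band-limited patterns, the Nyquist cutoff in SONIC can be improved, and (2) gives the full extent of the improvement. The gain grows very slowly. At $N=10^7$, the leading term for a square array is about $0.9$ cycles per spacing, against a Nyquist frequency of $0.5$. This number is only illustrative, since the theorems are asymptotic.

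Some restriction on high frequencies is necessary, because a covariance that vanishes beyond the spot spacing is exactly white on the array. Averaging over circular spots preserves isotropy and the band limit, so our results apply to the averaged field. Averaging over square bins breaks isotropy and is not covered.

## 2 Methods

### 2.1 Arrays and their distances

Let $\Lambda\subset\mathbb R^2$ be a lattice with one point per unit area, and let $\Lambda^*$ be its dual. We assume that all squared lengths in $\Lambda$ are integer multiples of one positive number. This includes the square and hexagonal lattices.

Let $D(r)$ count the distinct nonzero lengths in $\Lambda$ that are at most $r$. Bernays' theorem [12], stated in [11, Eq. (2.3)], gives constants $E>0$ and $0<a<1/4$ such that

$$D(r)=\frac{E r^2}{\sqrt{2\log r}}\left(1+O((\log r)^{-a})\right). \tag{3}$$

Here $E$ is the Erdős number of $\Lambda$. Its values for the two standard arrays are taken from [11].

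### 2.2 Observation model and testing problems

At spot $u$ of section $i$, we observe

$$x^{(i)}_u=\mu_i+f_i(u)+\tau e^{(i)}_u.$$

The means $\mu_i$ and the noise level $0<\tau\le1$ are unknown. The $e^{(i)}_u$ are independent standard normal variables. Independently of them, the $f_i$ are independent centered stationary Gaussian fields with covariance

$$\Gamma_S(|u|)=\int S(\omega)e^{2\pi i\omega\cdot u}\,d\omega .$$

The spectrum $S$ is radial, is supported in $|\omega|\le W$, and satisfies $\int S\le1$ and $0\le S\le e^W$. The last condition excludes only nearly singular spectra.

Unless stated otherwise, each section consists of all points of $\Lambda$ in a disc of radius at least $W^2$. There may be any number of sections, with $N$ spots in total.

Write $P_S(\rho)=\int_{|\omega|>\rho}S$ for the power above frequency $\rho$, and fix $0<\delta\le1/4$. We call $S$ and $S'$ **separated** if, possibly after exchanging them,

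$$P_S(\rho+\delta)\ge P_{S'}(\rho)+\delta\quad\text{for some }\rho\ge0.$$

- **Detection** tests $S=0$ against spectra separated from $0$.
- **Comparison** observes two independent groups, each with $N$ spots, and tests $S=S'$ against separated spectra.

As $W\to\infty$, a problem is **solvable** if some test has worst-case type I and type II errors tending to zero. It is **unsolvable** if these errors sum to at least $1-o(1)$ for every test.

### 2.3 Notation

Constants $c,C>0$ may depend on $\Lambda$ and on fixed parameters, but not on $W$ or $N$. Put

$$b=\frac{M}{2\pi W},\qquad \beta=(\log W)^{-a}.$$

Then $b\asymp W\sqrt{\log W}$ and $b^2\asymp M\sqrt{\log W}$. For every fixed $T$,

$$D(bt)=Mt^2/4+O(\beta M),\qquad 0\le t\le T. \tag{4}$$

For $t\ge1/\log W$, this follows from (3), since $\log(bt)=\log W+O(\log\log W)$. For smaller $t$, both $D(bt)$ and $Mt^2$ are $O(\beta M)$.

## Supplementary Note 1  The frequency limit

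**Theorem 1 (Threshold for detection and comparison).** *Assume the model in Methods, fix $0<\varepsilon<1$, and let $W\to\infty$.*

*(a) If $\log N\ge(1+\varepsilon)M$, both problems are solvable. With one section, detection is achieved by an empirically standardized $Q$-test whose kernel does not depend on expression.*

*(b) If $\log N\le(1-\varepsilon)M$, both problems are unsolvable. This holds for sections of any shape. For comparison, it holds even if the means and noise level are known and both spectra have unit total power.*

On the array, the spectrum acts only through its aliased version

$$S^\Lambda(\omega)=\sum_{\xi\in\Lambda^*}S(\omega+\xi).$$

White noise of unit variance corresponds to $S^\Lambda=1$.

**Theorem 2 (Distance from white noise).** *Let $\Delta(W)$ be the infimum of $\|S^\Lambda-1\|_\infty$ over radial probability densities supported in $|\omega|\le W$. Then, as $W\to\infty$,*

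$$\Delta(W)=e^{-(1/2+o(1))M}.$$

**Remark.** Averaging over rotations shows that $\Delta(W)$ is also the least error with which any probability density in that disc tiles the plane with all rotations of $\Lambda^*$. Theorem 2 is thus a quantitative form of the compact-support obstruction in [6–8], with a sharp exponent.

## Supplementary Note 2  Tests that attain the limit

### S2.1 Interpolation from lattice distances

**Lemma 1.** *Fix $\varepsilon>0$. For large $W$, there are $p=O(M)$ nonzero lattice distances $r_j=O(b)$ and polynomials $L_j$ such that, for $0\le r\le b$,*

$$|L_j(r)|\le e^{(1/2+\varepsilon)M},\qquad \Big|g(r)-\sum_jL_j(r)g(r_j)\Big|\le e^{-M}.$$

*The second bound holds for every even entire $g$ with $|g(z)|\le e^{2\pi W|\operatorname{Im}z|}$.*

*Proof.* We interpolate in the variable $w=(r/b)^2$. Choose $0<\theta\le1/3$ so that $h=1+3\theta$ satisfies $h^2/2<1/2+\varepsilon$. Choose $\sigma>0$ with $\sinh(\sigma/2)\le(1+\theta/2)\sigma/2$. Finally, take $T$ fixed and sufficiently large.

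**Node density.** Let $\mu_s$ be the arcsine probability measure on $I_s=[s^2,T^2-s^2]$, and put

$$\mu=\frac{(1-\theta)T}{2}\int_0^h\mu_s\,ds.$$

Its density is symmetric about $T^2/2$. For $w\le T^2/2$, the density is at most

$$\frac{(1-\theta)T}{2\pi}\,\frac{\arcsin\min(1,h/\sqrt w)}{\sqrt{T^2-h^2-w}}\le\frac{1-\theta/2}{4}.$$

The inequality holds for large $T$, as one sees by treating $w\le4h^2$ and $w>4h^2$ separately.

Divide $[0,T^2]$ into $J=\lceil(\log\log W)^2\rceil$ cells of length $\eta$. By (4), each cell contains $(1+o(1))M\eta/4$ scaled squared distances. We can therefore select $\lfloor M\mu(\text{cell})\rfloor$ of them from each cell. Call the selected points $w_j=(r_j/b)^2$. Let $\Pi(w)=\prod_j(w-w_j)$, and let $L_j(r)$ be the Lagrange polynomials evaluated at $(r/b)^2$.

**Products over nodes.** Put $U(\zeta)=\int\log|\zeta-t|\,d\mu(t)$. The counting function of the nodes differs from that of $M\mu$ by $O(M/J+J)$. For bounded $\zeta$, the function $t\mapsto\log\max(|\zeta-t|,\eta)$ has supremum norm and variation $O(\log J)$ on $[0,T^2]$. Since $\mu$ has bounded density, integration by parts gives

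$$\sum_k\log\max(|\zeta-w_k|,\eta)=MU(\zeta)+o(M) \tag{5}$$

uniformly. Omitting one term does not change this estimate.

Squared lattice distances are multiples of a constant, so the nodes are at least $c/(M\log W)$ apart. At most $CM/J$ nodes lie within $\eta$ of $w_j$. Removing the truncation from (5) at $\zeta=w_j$, with $k\ne j$, therefore costs at most

$$2\sum_{i\le CM/J}\log_+\frac{\eta M\log W}{ci}=O\Big(\frac MJ\log\log W\Big)=o(M).$$

Hence $\log|L_j(r)|\le M(U(w)-U(w_j))+o(M)$.

**The potential.** Let $g_s\ge0$ be the Green function of $\mathbb C\setminus I_s$ with pole at infinity. Up to an additive constant, $U$ equals

$$V=\frac{(1-\theta)T}{2}\int_0^hg_s\,ds\ge0.$$

On $[0,T^2]$,

$$g_s\le g_s(0)=\operatorname{arccosh}\frac{T^2}{T^2-2s^2}=\frac{2s}{T}\,(1+O(T^{-2})).$$

Thus $V\le h^2/2$ there, which proves the bound on $L_j$.

**The remainder.** Consider the ellipse $\zeta=T^2\cosh^2((\sigma+i\phi)/2)$, $0\le\phi\le2\pi$. On it, $g_s\ge g_0=\sigma$. Since $(1-\theta)h\ge1+\theta$, we obtain $V\ge(1+\theta)T\sigma/2$. Also $|g(b\sqrt\zeta)|\le e^{MT\sinh(\sigma/2)}$.

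Hermite's formula writes the interpolation error as

$$\frac1{2\pi i}\oint\frac{\Pi(w)\,g(b\sqrt\zeta)}{\Pi(\zeta)(\zeta-w)}\,d\zeta.$$

By (5), its modulus is at most $\exp\{M(h^2/2-\theta T\sigma/4+o(1))\}$. This is below $e^{-M}$ when $T$ is large. ∎

### S2.2 From squared differences to frequency profiles

Define the variogram $\gamma(r)=\tau^2+\Gamma_S(0)-\Gamma_S(r)$, using this formula also at $r=0$. It is even and entire, with $|\gamma(z)|\le3e^{2\pi W|\operatorname{Im}z|}$.

Suppose that the spots have a fixed minimum spacing. Take $n_*$ within-section pairs at distance $r>0$, with each spot in at most two pairs. Let $\widetilde\gamma(r)$ be half their mean squared difference. Then

$$\mathbb E\widetilde\gamma(r)=\gamma(r),\qquad \operatorname{Var}\widetilde\gamma(r)\le CW^4e^{2W}/n_*. \tag{6}$$

To see this, bound $S$ by $e^{W+\pi}e^{-\pi|\omega|^2/W^2}$ and take row sums of the corresponding Gaussian covariance matrix. The data covariance $\Sigma$ then satisfies $\|\Sigma\|\le CW^2e^W$. The matrix of the quadratic form $\widetilde\gamma(r)$ is positive semidefinite, annihilates the section means, and has trace $1$ and norm at most $2/n_*$. The variance is therefore at most $4\|\Sigma\|^2/n_*$.

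**Lemma 2.** *Both problems are solvable if an estimator satisfies $\mathbb E\sup_{0\le r\le W}|\widehat\gamma(r)-\gamma(r)|=o(W^{-2})$ uniformly over the model.*

*Proof.* For $0\le\rho\le W$, convolve the indicator of the disc of radius $\rho+\delta/2$ with a fixed smooth radial probability density supported in the disc of radius $\delta/2$. Call the result $\psi_\rho$ and its Fourier transform $k_\rho$. Uniformly in $\rho$,

$$\int k_\rho=1,\qquad\int|k_\rho|\le CW^2,\qquad\int_{|u|>W}|k_\rho|=o(1).$$

The quantity

$$Z_\rho=\int(1-\psi_\rho)S=\int k_\rho(u)\,[\gamma(|u|)-\gamma(0)]\,du$$

lies between $P_S(\rho+\delta)$ and $P_S(\rho)$. Define $\widehat Z_\rho$ by substituting $\widehat\gamma$ and integrating over $|u|\le W$. Then $\mathbb E\sup_\rho|\widehat Z_\rho-Z_\rho|\to0$.

For detection, reject when $\widehat Z_0>\delta/2$. For comparison, reject when $\sup_\rho|\widehat Z_\rho-\widehat Z'_\rho|>\delta/2$. ∎

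*Proof of Theorem 1(a).* Apply Lemma 1 with $\varepsilon/4$. Choose a lattice vector of each length $r_j$. Since $r_j=o(W^2)$, at least $N/2$ within-section pairs differ by that vector. Set $\widehat\gamma(r)=\sum_jL_j(r)\widetilde\gamma(r_j)$. By (6),

$$\mathbb E\sup_{r\le W}|\widehat\gamma-\gamma|\le3e^{-M}+\frac{CMW^2e^We^{(1/2+\varepsilon/4)M}}{\sqrt N}=o(W^{-2}).$$

Lemma 2 now applies.

With one section, $\widehat Z_0=\mathbf x^{\mathsf T}\mathbf K\mathbf x$ for a fixed symmetric matrix with $\mathbf K\mathbf1=0$. Thus $Q=\widehat Z_0/\widehat\sigma^2$, where $\widehat\sigma^2$ is the sample variance.

Under the null, the law of $Q$ does not depend on the mean or on $\tau$. Taking $\tau=1$ shows that $Q\to0$ in probability. Under the alternative, $\widehat\sigma^2$ has mean at most $2+o(1)$ and variance at most $2\|\Sigma\|^2/(N-1)=o(1)$. Rejecting when $Q>\delta/4$ therefore has vanishing errors. ∎

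## Supplementary Note 3  Patterns that imitate white noise

**Lemma 3.** *Fix $\varepsilon>0$. For large $W$, there is a radial probability density $S$ supported in $|\omega|\le W$ with*

$$\|S^\Lambda-1\|_\infty\le e^{-(1/2-\varepsilon)M},\qquad\int|\omega|^2S=O(\sqrt{\log W}).$$

The proof occupies S3.1–S3.3. We build a function that vanishes at all lattice distances up to $b$ and is exponentially small beyond $b$. We then show that the negative part of its Fourier transform is equally small.

It suffices to obtain support in a disc of radius $(1+o(1))W$. We can then run the construction at $(1-\theta)W$ for small fixed $\theta$, which multiplies $M$ by $(1-\theta)^2+o(1)$.

### S3.1 An entire function with prescribed zeros

Using square roots with nonnegative real part, define

$$\nu(t)=\frac1\pi\int_0^1\sqrt{(t^2-s^2)_+}\,ds,\qquad v(z)=\int_0^1\big(\operatorname{Re}\sqrt{s^2-z^2}-s\big)\,ds.$$

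For $t\le1$, $\nu(t)=t^2/4$, matching (4). Substituting $p=\sqrt{t^2-s^2}$ and using $\int_0^\infty\log|1+\zeta^2/p^2|\,dp=\pi\operatorname{Re}\zeta$ for $\operatorname{Re}\zeta\ge0$ gives

$$v(z)=\int_0^\infty\log|1-z^2/t^2|\,d\nu(t).$$

Thus $v$ is harmonic in the upper half-plane.

For $z=x+iy$ with $x\ne0$, the number $\alpha=\operatorname{Re}\sqrt{s^2-z^2}$ satisfies

$$\alpha^2=y^2+\frac{s^2\alpha^2}{\alpha^2+x^2}.$$

Hence $\alpha<\sqrt{s^2+y^2}$ for $s>0$. Also $\alpha\to|y|$ as $|x|\to\infty$, uniformly for bounded $y$. Together with the definition of $v$, these observations give:

- **(V1)** $v(z)\le|\operatorname{Im}z|$, and $v(x)=-1/2$ for real $|x|\ge1$. The function $v$ is uniformly continuous on horizontal strips.
- **(V2)** For fixed $\eta,T>0$, $v(x+iy)\le v(iy)-c$ whenever $|x|\ge\eta$ and $0\le y\le T$.
- **(V3)** For $y>0$, $v_y(iy)>0$ and $v_{xx}(iy)=-\int_0^1s^2(s^2+y^2)^{-3/2}ds<0$.
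- **(V4)** $v(iT)-Tv_y(iT)=-\frac12+\int_0^1s^2(s^2+T^2)^{-1/2}ds\le-\frac12+\frac1T$.

Let $F_0(z)=\prod(1-z^2/r^2)$. Here $r$ runs over the distinct nonzero lattice distances at most $b$, and over the points $r>b$ at which $M\nu(r/b)$ is an integer. By (4) and $D(r)\le Cr^2$, the number of these zeros up to $bt$ is $M\nu(t)+d(t)$, where

$$|d(t)|\le CM\min(\beta,t^2\log W).$$

For $\operatorname{Im}z\ge\beta$, integration by parts gives

$$\log|F_0(bz)|-Mv(z)=\int_0^\infty d(t)\operatorname{Re}\Big(\frac2t-\frac1{t-z}-\frac1{t+z}\Big)dt.$$

On $t\le2|z|+1$, bound the three fractions separately. Beyond this point, their sum is $O(|z|^2/t^3)$. The integral is therefore

$$O\big(\beta M\log\log W\cdot\log(2+|z|)\big)=o(\sqrt\beta M)\log(2+|z|).$$

Since the zeros are real, $|F_0(x+iy)|$ increases with $|y|$. By (V1), the resulting upper bound extends to $|\operatorname{Im}z|\le\beta$ with an additional error $o(M)$.

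Now put

$$F(z)=F_0(z)\Big(\frac{\sin(z/b)}{z/b}\Big)^q,\qquad q=\lceil\sqrt\beta M\rceil+4=o(M).$$

Using $|\sin z/z|\le3e^{|\operatorname{Im}z|}/(2+|z|)$, we obtain, uniformly on $\mathbb C$,

$$\log|F(bz)|\le Mv(z)+o(M)(1+|\operatorname{Im}z|)-4\log(2+|z|). \tag{7}$$

Moreover,

$$M^{-1}\log|F(bz)|\to v(z)\quad\text{locally uniformly on }\operatorname{Im}z>0. \tag{8}$$

The functions in (8) are harmonic, so their derivatives also converge. Since $F(iy)\ge1$ and $v(0)=0$, (7) and (8) also give uniform convergence of the values on each segment $[0,iT]$.

Let $G$ be the planar Fourier transform of the integrable function $u\mapsto F(|u|)$. It is real, radial and continuous. For $\zeta\in\mathbb C^2$, we have $|\operatorname{Im}\sqrt{\zeta_1^2+\zeta_2^2}|\le|\operatorname{Im}\zeta|$. By (7), (V1) and the Paley–Wiener theorem, $G$ is supported in $|\omega|\le(1+o(1))W$. Also $\int G=F(0)=1$.

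### S3.2 Positivity of the spectrum

We use the saddlepoint method, as in [13], and prove the uniform estimates that it needs here. Fix $T\ge1$. List the positive zeros of $F$, with multiplicity, as $t_k$. For $0\le y\le Tb$, set

$$s_k=t_k^2+y^2,\qquad A=\sum_k s_k^{-1},\qquad Y=\max(y,1),$$

$$\lambda(y)=2yA=\frac{d}{dy}\log F(iy).$$

For $u\in\mathbb R^2$, put

$$w=|u|^2+2iyu_1,\qquad\varphi_y(u)=e^{i\lambda(y)u_1}\prod_k(1-w/s_k).$$

Replacing $u_1^2$ by $|u|^2$ increases the modulus of every factor. Hence $|\varphi_y(u)|\le e^{\Phi(|u|)}$, where

$$\Phi(r)=\log\frac{|F(r+iy)|}{F(iy)}=\frac12\sum_k\log\Big(1+\frac{r^2(r^2+2y^2-2t_k^2)}{s_k^2}\Big). \tag{9}$$

This bound and (7) justify shifting $u_1$ to $u_1+iy$ in the Fourier integral. We obtain

$$G(\omega)=e^{-2\pi|\omega|y}F(iy)\int\varphi_y(u)\,e^{i(2\pi|\omega|-\lambda(y))u_1}\,du. \tag{10}$$

We claim that, uniformly for $0\le y\le Tb$,

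$$AY^2\to\infty,\qquad\Phi(r)\le-cAr^2\ \ (r\le Y),\qquad A\int_Y^\infty e^{\Phi(r)}r\,dr\to0. \tag{11}$$

**Small arguments.** Put $H(R)=\sum_{t_k>R}t_k^{-2}$ and $\ell(R)=(\log(2+R))^{-1/2}$. The zeros up to $b$ are exactly the lattice distances, and $D(R)\le CR^2\ell(R)$. The zeros beyond $b$ contribute $O(M/b^2)$ to $H$. Counting in dyadic intervals with (3) gives

$$A\le H(0)\le C\sqrt{\log b},\qquad H(R)\ge\frac{c\log(b/R)}{\sqrt{\log b}}\quad(2\le R\le b/4). \tag{12}$$

By choosing a fixed $\eta>0$ small enough, we can make $\ell(R)/H(R)$ smaller than any prescribed constant for all $2\le R\le2\eta b$ and large $W$. To verify this, treat $R\le\sqrt b$ and $R>\sqrt b$ separately.

Let $r,y\le\eta b$ and $R=2\max(r,Y)$. In (9), a zero $t_k>R$ contributes at most $-r^2/(4t_k^2)$. The zeros $t_k\le R$ contribute at most $Cr^2\ell(R)$ in total:

- If $r\le Y$, each contributes at most $Cr^2/Y^2$, because $s_k\ge cY^2$.
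- If $r>Y$, each contributes at most $1+2\log(R/t_k)$. These bounds sum to $D(R)+2\int_0^RD(t)\,dt/t\le CR^2\ell(R)$.

Our choice of $\eta$ therefore gives

$$\Phi(r)\le-r^2H(R)/8.$$

Similarly,

$$\tfrac45H(2Y)\le A\le H(2Y)+C\ell(2Y)\le2H(2Y).$$

By (12), $rH(2r)\ge c\sqrt{\log b}$ for $1\le r\le\eta b$. These estimates prove the first two parts of (11) when $y\le\eta b$. They also give $\Phi(r)\le-cr\sqrt{\log b}$ for $Y<r\le\eta b$. This range thus contributes $o(1)$ to the third part.

**Large $r$.** For $r>\eta b$ and any $y\le Tb$, (7), (8) and (V2) give

$$\Phi(r)\le-cM-4\log(2+r/b).$$

This range contributes $O(Ab^2e^{-cM})=o(1)$. The third part of (11) now holds for all $y\le Tb$.

**Large $y$.** For $\eta b\le y\le Tb$, (8) and (V3) give $A\asymp M/b^2$, so $AY^2\to\infty$. By (V2) and (V3),

$$v(x+it)-v(it)\le-cx^2\qquad(|x|\le T,\ \eta\le t\le T).$$

The functions in (8) are even in $x$, and their second derivatives converge uniformly on this rectangle. Thus $\Phi(r)\le-cM(r/b)^2$ for $r\le y$, with a smaller $c$. This completes the proof of (11).

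**The central part of the integral.** Take $u=\xi/\sqrt A$ with $\xi$ bounded. Then $|w|=O(Y/\sqrt A)$ and $s_k\ge cY^2$, so $\max_k|w/s_k|\to0$. Expanding the logarithms gives

$$\log\varphi_y(u)=-|\xi|^2+\kappa\xi_1^2+O\Big(\frac1{Y\sqrt A}\Big),\qquad\kappa=\frac{2y^2}{A}\sum_ks_k^{-2}\in[0,2].$$

For a sufficiently large fixed $L$, (11) now implies

$$A\operatorname{Re}\int\varphi_y\ge\int_{|\xi|\le L}e^{-|\xi|^2}d\xi-\int_{|\xi|>L}e^{-c|\xi|^2}d\xi-o(1)>0.$$

If $2\pi|\omega|\le\lambda(Tb)$, continuity supplies $y\in[0,Tb]$ with $\lambda(y)=2\pi|\omega|$. Equation (10) then shows that $G(\omega)>0$.

For larger $|\omega|$, use (10) with $y=Tb$. By (11), $\int|\varphi_y|=O(1/A)=e^{o(M)}$. Equations (8) and (V4) therefore bound the negative part of $G$ by

$$\|G_-\|_\infty\le e^{-\lambda(Tb)Tb}F(iTb)\,e^{o(M)}\le e^{-(1/2-1/T-o(1))M}. \tag{13}$$

### S3.3 Aliasing and the lower bounds

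*Proof of Lemma 3.* Poisson summation gives

$$G^\Lambda(\omega)=\sum_{u\in\Lambda}F(|u|)e^{-2\pi i\omega\cdot u}.$$

The term at $u=0$ is $1$, and the terms with $0<|u|\le b$ vanish. By (7) and (V1), the remaining terms have total modulus at most $e^{-(1/2-o(1))M}$.

Set $S=G_+/\int G_+$. The support of $G$ has area $O(W^2)$ and contains $O(W^2)$ points of any translate of $\Lambda^*$. Thus (13), with $T$ large, gives the bound on $S^\Lambda-1$.

Finally, differentiating $F(|u|)$ twice at zero gives $\int|\omega|^2G=H(0)/\pi^2$. The moment bound follows from (12) and (13). ∎

*Proof of Theorem 2.* Lemma 3 gives the upper bound. For the lower bound, take any admissible $S$. Each $\Gamma_S(r_j)$ is a Fourier coefficient of $S^\Lambda-1$. Applying Lemma 1 to $\Gamma_S$ at $r=0$ gives

$$1\le CM\,e^{(1/2+\varepsilon)M}\|S^\Lambda-1\|_\infty+e^{-M}.\qquad∎$$

*Proof of Theorem 1(b).* Apply Lemma 3 at band limit $(1-\theta)W$. With $\theta>0$ and the tolerance in that lemma small enough, we obtain $S$ with

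$$\Delta:=\|S^\Lambda-1\|_\infty\le e^{-(1/2-\varepsilon/4)M}.$$

Let $S'$ be the convolution of $S$ with the uniform probability measure on the circle of radius $\theta W$. Its aliased spectrum is an average of translates of $S^\Lambda$, so it satisfies the same bound. Both densities are at most $2$ and belong to the model.

By Parseval's identity, the covariance matrix of either field on any finite subset of $\Lambda$ has eigenvalues in $[1-\Delta,1+\Delta]$. Across all sections, the Kullback–Leibler divergence from standard white noise is therefore at most $N\Delta^2\le e^{-\varepsilon M/2}$. By Pinsker's inequality, the total variation distance tends to zero. Scaling the field and adding independent noise cannot increase this distance.

For detection, compare the null with $\tau^2=1$ to the alternative with spectrum $S/2$ and $\tau^2=1/2$, with zero means in both. Their laws have total variation distance $o(1)$. The alternative is admissible because

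$$P_{S/2}(\delta)\ge\tfrac12(1-2\pi\delta^2)\ge\delta.$$

For comparison, the moment bound shows that $S$ has mass $1-o(1)$ in $|\omega|\le\log W$. Hence $S'$ has mass $1-o(1)$ in $|\omega|\ge\theta W-\log W$, and the two spectra are separated. For any common means and noise level, the experiments $(S,S)$ and $(S,S')$ have total variation distance $o(1)$. ∎

## Supplementary Note 4  Displaced arrays

**Theorem 3 (The cost of regularity).** *Fix $\eta,h>0$, retain the spectra and noise model in Methods, and let $W\to\infty$. There are constants $c,C>0$ with the following properties.*

*(a) If $\log N\ge CW$, the spots of the sections in Methods can each be moved by at most $\eta$ so that both problems are solvable. The displacements depend on $W$ but not on the spectra.*

*(b) If $\log N\le cW$, both problems are unsolvable for every layout whose spots are at least $h$ apart within each section.*

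*Proof.* **(a)** We may assume that $\eta$ is less than a quarter of the shortest lattice distance.

The Gram matrix of $\Lambda$ is proportional to a rational matrix, so $\Lambda$ contains two nonzero orthogonal vectors. Choosing their integer coefficients greedily gives a lattice distance within $O(r^{-1/2})$ of any large $r$. Fix $r_0$ so that every $r\ge r_0$ is within $\eta$ of a lattice distance.

Let $p=\lceil2\pi W^2\rceil$, and let $r_1^2,\ldots,r_p^2$ be the Chebyshev nodes of $[r_0^2,W^2]$. On this interval, their Lagrange polynomials are $O(\log p)$. The Green function of its complement is $O(1/W)$ on $[0,r_0^2]$. By the Bernstein–Walsh inequality, the Lagrange polynomials and the degree-$p$ Chebyshev polynomial are therefore bounded by $e^{O(W)}$ on $[0,W^2]$.

On the ellipse $\zeta=W^2\cosh^2((1+i\phi)/2)$, that Green function is at least $1$. The Chebyshev polynomial thus has modulus at least $\sinh p$ there. Hermite's formula bounds the error in interpolating $\gamma$ on $0\le r\le W$ by

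$$\exp\{2\pi W^2\sinh(1/2)-p+O(W)\}\le e^{-W^2}.$$

Choose lattice vectors $u_j$ with $\big||u_j|-r_j\big|\le\eta$. Each is the difference of at least $N/2$ within-section pairs. Greedily select $\lfloor N/(16p)\rfloor$ pairs for each $j$, with all selected pairs disjoint. This is possible because at most $N/8$ spots are used, and they block at most $N/4$ pairs of any given type.

Move one endpoint of each pair along $u_j$ so that its length becomes $r_j$. By (6), the interpolated variogram has expected uniform error at most $e^{O(W)}/\sqrt N+e^{-W^2}$. Lemma 2 applies when $C$ is large.

**(b)** Fix a smooth radial probability density in the unit disc. Its covariance $\Gamma_0$ satisfies $|\Gamma_0(r)|\le B/r$ for some constant $B$. Put

$$p=\Big\lfloor\frac{hW}{2eB}\Big\rfloor,\qquad\Gamma(r)=\Gamma_0\Big(\frac{Wr}{2p}\Big)^p.$$

The spectrum $S$ of $\Gamma$ is a $p$-fold convolution. It is bounded by a constant and supported in $|\omega|\le W/2$. Its second moment is $O(W)$, and the central limit theorem gives $P_S(\delta)\to1$.

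Moreover, $|\Gamma(r)|\le(h/(er))^p$. Summing over an $h$-separated layout shows that the squared Frobenius distance between the field's covariance matrix and the identity is $O(Ne^{-2p})$. Convolving $S$ with the uniform probability measure on the circle of radius $W/2$ multiplies $\Gamma$ by a function of modulus at most one. The resulting spectrum $S'$ therefore satisfies the same bound.

If $\log N\le cW$ with $c$ small, both fields have Kullback–Leibler divergence $o(1)$ from white noise. The moment bound shows that $S$ and $S'$ are separated. The two reductions in the proof of Theorem 1(b) complete the proof. ∎
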